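# SELF-CONSISTENT VARIABLE LOCATION AND SCALE KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones, McKay and Hu (1994, *Ann. Inst. Statist. Math.*, **46**, 521–535) reduced the bias of a kernel estimator to order $h^6$ by moving and rescaling its kernels, using variations that are computed from the unknown density and then clipped. For normal kernels, we show that the estimate can be its own pilot and that clipping can be dropped. Locations and scales (covariance matrices in dimension $d>1$) are chosen to minimise the entropy of the estimate plus an explicit charge for variation. For every sample, the distance from any global minimiser to an ideal estimator with a smooth pilot is bounded in terms of that estimator's own relative error. The method is therefore $L_1$ consistent for every density when $h\to0$ and $nh^d\to\infty$. For compactly supported densities with six derivatives and sufficiently flat zeros, and suitable $h$, its squared Hellinger risk over the whole space has the minimax order $n^{-12/(12+d)}$. For finite normal mixtures this rate holds up to a logarithm. Under the same smoothness condition, a clipped version loses a further logarithm in the bound but is, with high probability, the unique fixed point of a geometrically convergent pilot iteration.

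*Key words and phrases:* Bias reduction, data sharpening, entropy, pilot estimation, variable bandwidth.

## 1. Introduction

Given an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, the ordinary kernel estimator is

$$\hat f_0(x)=n^{-1}\sum_{i=1}^n\phi_h(x-X_i),\tag{1.1}$$

where $\phi_h$ is the $N(0,h^2I)$ density. Its bias stays of order $h^2$ however smooth $f$ may be. One remedy, which keeps the estimate a density, is to give each kernel its own centre and spread:

$$F(x)=n^{-1}\sum_{i=1}^n q_i(x),\qquad q_i=N(m_i,\Sigma_i).\tag{1.2}$$

Abramson (1982) varied the scales, and Samiuddin and El-Sayyad (1990) the locations. Either device can give bias of order $h^4$. Jones, McKay and Hu (1994), henceforth JMH, combined them on the line and found differential equations whose solutions give bias of order $h^4$ or $h^6$.

Two obstacles separate these formulae from an estimator with a global guarantee. First, the formulae are *ideal*: they involve $f$ and its derivatives, and JMH warn that pilot estimation might use up the gain. Second, the variations are unbounded where $f$ is small, which can spoil the bias everywhere (Terrell and Scott (1992); see also Hall (1992)). Clipping restores the expansion, but the bias terms then cancel only where the clipping is inactive.

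Later work has used separate pilots. Giné and Sang (2013) obtained optimal uniform rates for clipped plug-in estimators, including a univariate $h^6$ estimator of JMH, on sets where $f$ is bounded away from zero. Choi and Hall (1999) and Hall and Minnotte (2002) developed plug-in location variation under the name data sharpening, the latter to arbitrary order.

Can the estimate serve as its own pilot? Klebanov (2018) uses fixed point iterations of this kind for variable bandwidths, and Bernacchia and Pigolotti (2011) solve a self-consistency equation for the shape of a common kernel. We know of no risk bound for a self-piloted estimator of the form (1.2). The difficulty is positive feedback. A chance bump attracts and narrows the nearby kernels, which makes the bump taller.

We control the feedback through a variational principle, set out in Section 2. Varying a kernel incurs a charge, and the total charge plus the entropy of (1.2) is minimised. Cancelling the $h^2$ and $h^4$ bias terms forces the charges for location and scale to be $2$ and $4/3$ times the corresponding Kullback–Leibler divergences. The entropy saved through feedback is at most the average divergence itself. Since both forced weights exceed one, the minimiser stays close to the ideal estimator. Section 3 states this as an inequality valid for every sample, and Section 4 derives global rates, and a uniqueness theorem for a clipped version.

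Several ingredients have precedents. Moving data at least cost under constraints is due to Braun and Hall (2001). Hall and Presnell (1999) lower entropy by reweighting, and Rao *et al.* (2009) relate mean shift to entropy reduction. The location part of our criterion resembles a step of the scheme of Jordan *et al.* (1998) with the sign of the entropy reversed. The equations for a single kernel, and the convexity behind them, are of the type used in Gaussian variational inference (Opper and Archambeau (2009), Challis and Barber (2013)). The pilot iteration is an alternating minimisation in the manner of Csiszár and Tusnády (1984). The contribution here is the weighted criterion, its connection with sixth order bias, and the comparison with the ideal estimator.

## 2. Basic formulae and conditions

Write $D(u\|v)=\int u\log(u/v)$ and $\mathrm{Hel}^2(u,v)=\int(\sqrt u-\sqrt v)^2$. For matrices, $\|\cdot\|$ is the operator norm. The charge for using $q=N(m,\Sigma)$ at a datapoint $y$ is

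$$c_y(q)=\frac{|m-y|^2}{h^2}+\frac23\left\{\operatorname{tr}\frac{\Sigma}{h^2}-\log\det\frac{\Sigma}{h^2}-d\right\}.\tag{2.1}$$

This is twice the location part of $D\{q\|N(y,h^2I)\}$ plus $4/3$ times its scale part. Our estimator $\hat f$ is the mixture (1.2) given by any measurably chosen global minimiser of

$$J(q_1,\dots,q_n)=n^{-1}\sum_{i=1}^nc_{X_i}(q_i)-\int F\log F.\tag{2.2}$$

Its only tuning parameter is $h$. We call this the *unclipped* case, and set $\tau=0$ for it.

In the *clipped* case we fix $\tau>0$ and $0<\varepsilon\le1/20$, and allow only $q_i\in\mathcal Q_{X_i}(\varepsilon)$, where

$$\mathcal Q_y(\varepsilon)=\{N(m,\Sigma):|m-y|\le\varepsilon h,\ \|h^2\Sigma^{-1}-I\|\le\varepsilon\}.$$

We also replace the entropy $H_0(F)=-\int F\log F$ in (2.2) by

$$H_\tau(F)=-\int\{(F+\tau)\log(F+\tau)-\tau\log\tau\}.$$

A *pilot* is a positive function $g$, which need not be integrable. Let $q_y^g$ minimise

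$$\Phi_y^g(q)=c_y(q)-\int q\log g\tag{2.3}$$

over the allowed kernels, and put $\tilde f_g=n^{-1}\sum_iq_{X_i}^g$. When $g$ is $f$, or a slight modification of it, this is an ideal estimator. In the unclipped case, differentiating (2.3) gives

$$m=y+\frac{h^2}{2}\int q\,\nabla\log g,\qquad \Sigma^{-1}=h^{-2}I-\frac34\int q\,\nabla^2\log g.\tag{2.4}$$

We use one condition on pilots and one on densities.

**A(I)** $\log g$ is twice continuously differentiable and $h^2\|\nabla^2\log g\|\le1/15$ everywhere.

**A(II)** For an integer $s$ with $2\le s\le6$, the density $f$ has $s$ continuous derivatives, and
$$|\partial^\nu f|\le Lf^{1-|\nu|/(2s)}\quad\text{for }1\le|\nu|\le s.$$

Under A(I), $q_y^g$ exists and is unique (Proposition A.1). Condition A(II) is a flatness condition of the kind studied by Ray and Schmidt-Hieber (2017). It holds, for some $L$, for every finite normal mixture, and so for all the test densities of Marron and Wand (1992). It also holds for Student densities and for densities proportional to $\psi^{2s}$ with $\psi$ smooth and compactly supported. It needs no lower bound on $f$, but it excludes zeros of low order, such as that of $x^2$.

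**PROPOSITION 2.1.** *In both cases $J$ has a minimiser, for every sample and every $h>0$. At any minimiser, each $q_i$ minimises $\Phi_{X_i}^{\hat f+\tau}$. In the unclipped case, (2.4) holds with $y=X_i$ and $g=\hat f$, and $\Sigma_i\ge h^2I/4$.*

Thus $\hat f$ is its own pilot, and its kernels cannot collapse. All proofs are in the Appendix.

*Aside.* Let $d=1$ and $\ell=\log f$. Expanding (2.4) with $g=f$ gives, in the notation of JMH,

$$\alpha=1,\qquad A=\ell'/2,\qquad \beta=-3\ell''/8,\qquad B=(f\ell'')'/(4f).$$

This solves their equations (3.1) and (4.1), although it is not one of their four special cases. Suppose that weights $w_1,w_2$ replace $2,4/3$ in (2.1). Their formula (2.2) then gives the $h^2$ bias coefficient $(1/2-1/w_1)f''$ and, when $w_1=2$, the $h^4$ coefficient $\{1/(2w_2)-3/8\}(f\ell'')''$. This is why the weights are forced.

## 3. Achieving the accuracy of the ideal estimator

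Define
$$\Theta(r)=r^{10}-1-10\log r.$$
This function is nonnegative and behaves like $50(r-1)^2$ near $r=1$.

**THEOREM 3.1.** *In both cases, for every $d$, every sample, every $h>0$, every minimiser $(q_1,\dots,q_n)$ of $J$ and every pilot $g$ satisfying* A(I),

$$D(\hat f\|\tilde f_g)\le n^{-1}\sum_{i=1}^nD(q_i\|q_{X_i}^g)\le\int\tilde f_g\,\Theta\!\left(\frac{\tilde f_g+\tau}{g}\right).\tag{3.1}$$

Take $\tau=0$ and $g=f$, supposing that $f$ satisfies A(I). The right side of (3.1) is then a measure of the relative error of the ideal estimator. So the cost of not knowing $f$ is controlled by the error that would be made if $f$ were available as a pilot. The middle term shows that the ideal locations and scales are themselves recovered on average. The constants do not depend on $d$, and we have not optimised them.

For nonrandom $g$, the right side involves only an average of independent kernels. No expansion of $\hat f$ or of its derivatives is needed, even where the data are sparse. Moreover, $g$ plays no part in the construction of $\hat f$. We may therefore add a floor to $f$, or let $g$ depend on the sample, purely for the analysis. The second choice gives the following.

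**THEOREM 3.2.** *If $h\to0$ and $nh^d\to\infty$, the unclipped estimator satisfies $E\int|\hat f-f|\to0$ for every density $f$ on $\mathbb R^d$.*

## 4. Achieving sixth order accuracy globally

For $R\ge1$, measure the tail of $f$ by
$$T_f(R)=\int_{|x|>R}f(x)\log(2|x|/R)\,dx.$$

### 4.1 *Without clipping*

**THEOREM 4.1.** *Under* A(II), *there is a constant $C=C(d,L)$ such that, for all $n\ge1$, $0<h\le1$ and $R\ge1$, the unclipped estimator satisfies*

$$E\,\mathrm{Hel}^2(\hat f,f)\le C\left[R^d\left\{h^{2s}+\frac1{nh^d}\right\}+T_f(R)\right].\tag{4.1}$$

With $s=6$, the braces contain the square of an $O(h^6)$ bias and the usual variance. Take $h\asymp n^{-1/(2s+d)}$ and write $r_n=n^{-2s/(2s+d)}$. Then (4.1) gives:

(i) $O(r_n)$ if $f$ has compact support;

(ii) $O\{r_n(\log n)^{d/2}\}$ if $f$ has sub-Gaussian tails, on taking $R$ to be a large multiple of $(\log n)^{1/2}$;

(iii) $O(r_n^{k/(k+d)})$ if $E|X_1|^k<\infty$ for some $k>0$, on taking $R=r_n^{-1/(k+d)}$.

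Since $\int|u-v|\le2\,\mathrm{Hel}(u,v)$, the square roots of these rates bound the $L_1$ risk. For any finite normal mixture on the line, the $L_1$ risk is thus $O\{n^{-6/13}(\log n)^{1/4}\}$.

For large $L$, the rate in (i) is minimax over the densities on the unit ball that satisfy A(II). To see this, take a density proportional to $\psi^{2s}$ that is constant and positive on a cube. Add to it, on that cube, disjoint smooth bumps with integral zero, width $b\asymp n^{-1/(2s+d)}$, height of order $b^s$ and arbitrary signs. These densities satisfy A(II), and the standard application of Assouad's lemma (Tsybakov (2009), Section 2.7) gives a lower bound of order $r_n$.

### 4.2 *With clipping: uniqueness and computation*

The natural algorithm starts from an allowed mixture $F_0$, such as (1.1), and repeats

$$F_{k+1}=\tilde f_{F_k+\tau}.\tag{4.2}$$

Each step consists of $n$ separate minimisations in $d(d+3)/2$ variables.

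**THEOREM 4.2.** *There is an $\varepsilon_0(d)>0$ with the following property. For $0<\varepsilon\le\varepsilon_0(d)$ there is a constant $C_1=C_1(d,L,\varepsilon)$ such that, if* A(II) *holds, $n\ge2$, $0<h\le1$ and*

$$\tau\ge C_1\left\{h^{2s}+\frac{\log n}{nh^d}\right\},$$

*then the clipped estimator has these properties.*

(a) *For all $R\ge1$, $E\,\mathrm{Hel}^2(\hat f,f)\le C(d,L)\{R^d\tau+T_f(R)\}$.*

(b) *With probability at least $1-n^{-2}$, the map (4.2) is well defined on all allowed mixtures and has exactly one fixed point. This fixed point is $\hat f$, and for every allowed $F_0$ and every $k\ge1$,*
$$D(F_k\|\hat f)\le2\,(0.81)^k.$$

So $O(\log n)$ steps reach the rates of Subsection 4.1, up to a factor $\log n$.

The scope of these results should be kept in view. They concern normal kernels and a nonrandom $h$. Without clipping they apply to global minimisers of $J$; we claim neither uniqueness nor a convergent algorithm in that case, and say nothing about other solutions of (2.4). The rates can also be reached by estimators of other kinds. What is shown here is that the variable location and scale estimator reaches them with no outside pilot. Its numerical performance in small samples has not been studied.

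## Appendix

Let $\Psi(u,v)=u\log(u/v)-u+v\ge0$. For two mixtures $F,G$ of the form (1.2), the equality $\int(F-G)=0$ gives

$$H_\tau(G)-H_\tau(F)=\int\Psi(F+\tau,G+\tau)+\int(F-G)\log(G+\tau).\tag{A.1}$$

All the integrals are finite, because the logarithms grow at most quadratically. The function $\Psi$ is convex and homogeneous of degree one, hence subadditive. So, if $F$ and $G$ have kernels $q_i$ and $q_i'$,

$$\int\Psi(F+\tau,G+\tau)\le D(F\|G)\le n^{-1}\sum_iD(q_i\|q_i').\tag{A.2}$$

Next, let $q\in\mathcal Q_y(\varepsilon)$ with $\varepsilon\le1/10$, and let $|\nu|\le2$. The mean value theorem in $(m,\Sigma^{-1})$ gives, with $C=C(d)$,

$$\begin{aligned}h^{|\nu|}|\partial^\nu q(x)-\partial^\nu\phi_h(x-y)|&\le C\varepsilon\,\phi_{2h}(x-y),\\ h^{|\nu|}|\partial^\nu q(x)|&\le C\phi_{2h}(x-y).\end{aligned}\tag{A.3}$$

Finally, (2.4) shows that the unclipped $q_y^g$ lies in $\mathcal Q_y(\varepsilon)$ whenever

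$$h|\nabla\log g|\le\varepsilon\quad\text{and}\quad h^2\|\nabla^2\log g\|\le\varepsilon\quad\text{everywhere},\qquad\varepsilon\le1/20.\tag{A.4}$$

The clipped and unclipped $q_y^g$ then coincide.

Our first proposition says that departing from the ideal kernel costs strictly more than the divergence it creates.

**PROPOSITION A.1.** *Under* A(I), *in both cases, $\Phi_y^g$ has a unique minimiser, and for every allowed $q$,*

$$\Phi_y^g(q)-\Phi_y^g(q_y^g)\ge\tfrac65D(q\|q_y^g).\tag{A.5}$$

PROOF. Rescale so that $h=1$, and put $\ell=\log g$. Taylor's theorem gives
$$\int q\ell\le\ell(0)+m\cdot\nabla\ell(0)+(|m|^2+\operatorname{tr}\Sigma)/30.$$
Hence $\Phi_y^g$ has compact sublevel sets, and a minimiser $q_*=N(m_*,\Sigma_*)$ exists. We have $\Sigma_*^{-1}\le(21/20)I$, by (2.4) in the unclipped case and by the constraint in the clipped case.

Given an allowed $q=N(m,\Sigma)$, set
$$a=m-m_*,\quad S=\Sigma_*^{1/2},\quad M=(S^{-1}\Sigma S^{-1})^{1/2},\quad M_t=I+t(M-I).$$
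For $0\le t\le1$ and standard normal $Z$, let $q_t$ be the law of $m_*+ta+SM_tZ$. This path runs from $q_*$ to $q$. Convexity of $x^{2}$ and $x^{-2}$, applied to the eigenvalues of $M$, gives $M_t^{\pm2}\le(1-t)I+tM^{\pm2}$. The covariance of $q_t$ therefore satisfies $\Sigma_t^{\pm1}\le(1-t)\Sigma_*^{\pm1}+t\Sigma^{\pm1}$, so $q_t$ is allowed.

Let $\|\cdot\|_F$ be the Frobenius norm. Up to a constant,
$$\Phi_y^g(q_t)=|m_*+ta-y|^2+\tfrac23\|SM_t\|_F^2-\tfrac43\log\det M_t-E\ell(m_*+ta+SM_tZ).$$
Its derivative at $t=0$ is nonnegative. Put $U=\operatorname{tr}(M-I)-\log\det M\ge0$. Subtracting the tangent at zero and using A(I), we get
$$\Phi_y^g(q)-\Phi_y^g(q_*)\ge\tfrac{29}{30}|a|^2+\tfrac{19}{30}\|S(M-I)\|_F^2+\tfrac43U.$$
On the other hand,
$$D(q\|q_*)=\tfrac12|S^{-1}a|^2+\tfrac12\|M-I\|_F^2+U.$$
Since $S^2\ge(20/21)I$ and $\frac{19}{30}\cdot\frac{20}{21}>\frac35$, comparison term by term proves (A.5). Uniqueness follows. □

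PROOF OF PROPOSITION 2.1. The function $J$ is continuous, and in the clipped case its domain is compact. In the unclipped case, take $h=1$. Concavity of entropy gives
$$J\ge n^{-1}\sum_i\left\{|m_i-X_i|^2+\tfrac23\operatorname{tr}\Sigma_i-\tfrac16\log\det\Sigma_i\right\}-C(d),$$
so the sublevel sets are compact. A minimiser therefore exists.

By (A.1), $H_\tau(F)-H_\tau(\hat f)\le-\int(F-\hat f)\log(\hat f+\tau)$. Any change of $q_i$ that lowered $\Phi_{X_i}^{\hat f+\tau}$ would thus lower $J$.

In the unclipped case the derivatives of $\log\hat f$ have polynomial growth, so we may differentiate to obtain (2.4). The matrix $\nabla^2\log\hat f(x)$ is a weighted average of the $-\Sigma_j^{-1}$ plus a covariance matrix. Hence $\mu=\max_j\|\Sigma_j^{-1}\|$ satisfies $\mu\le h^{-2}+3\mu/4$, that is, $\mu\le4h^{-2}$. □

PROOF OF THEOREM 3.1. Write $G=\tilde f_g$ and $r=(G+\tau)/g$, and let $\bar D$ be the middle term of (3.1). The first inequality is (A.2). Use in turn (A.5), the minimality of $J$, and (A.1) with (A.2):

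$$\begin{aligned}\tfrac65\bar D&\le n^{-1}\sum_i\{c_{X_i}(q_i)-c_{X_i}(q_{X_i}^g)\}-\int(\hat f-G)\log g\\&\le H_\tau(G)-H_\tau(\hat f)-\int(\hat f-G)\log g\\&\le\bar D+\int(\hat f-G)\log r.\end{aligned}$$

For $u,v>0$ and real $t$, Young's inequality reads $(u-v)t\le\Psi(u,v)+v(e^t-1-t)$. With $t=10\log r$ it yields
$$\int(\hat f-G)\log r\le\tfrac1{10}\bar D+\tfrac1{10}\int G\,\Theta(r).$$
As $\bar D$ is finite and $\frac65-1-\frac1{10}=\frac1{10}$, the result follows. □

PROOF OF THEOREM 3.2. Let $K$ be the density proportional to $\exp\{-(1+|x|^2)^{1/2}\}$. It satisfies $|\partial^\nu K|\le CK$ for $|\nu|\le2$. Fix a large number $b$, and let $g$ be the kernel estimate with kernel $K$ and bandwidth $bh$. Then (A.4) holds with $\varepsilon=C/b$, for every sample. Here and below $C$ depends only on $d$.

Let $k_1$ and $k_2$ be the estimates (1.1) with bandwidths $h$ and $2h$, and put $G=\tilde f_g$. By (A.3),
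$$|G-k_1|\le Ck_2/b,\qquad G\le Ck_2.$$
In particular $r=G/g$ is bounded by a constant depending only on $b$ and $d$.

Devroye (1983) showed that a kernel estimate whose kernel is a density converges to $f$ in $L_1$, in probability, for every $f$, whenever $h\to0$ and $nh^d\to\infty$. This applies to $k_1$, $k_2$ and $g$. Hence the set $\Omega=\{|k_1-g|+|k_2-g|>g/b\}$ satisfies $\int_\Omega g=o_p(1)$. Outside $\Omega$ we have $|r-1|\le C/b$. Since $r\Theta(r)$ is bounded on bounded intervals,
$$\int G\,\Theta(r)=\int g\,r\,\Theta(r)\le C/b^2+o_p(1).$$
Theorem 3.1 and Pinsker's inequality give $\int|\hat f-G|\le C/b+o_p(1)$, and so $\int|\hat f-f|\le C/b+o_p(1)$. Since $b$ is arbitrary and $\int|\hat f-f|\le2$, the theorem follows. □

We next bound the bias of the ideal estimator, with a remainder that scales correctly where the density is small. The coefficients are identified by the test function device in the proof of Theorem A.1 of JMH.

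**PROPOSITION A.2.** *Let $2\le s\le6$, and let $\ell=\log g$ have $s$ continuous derivatives and satisfy (A.4). Suppose that, for some $x$, some $\lambda\in(0,1]$ and all $u\in\mathbb R^d$,*
$$h^{|\nu|}|\partial^\nu\ell(x+hu)|\le L'\lambda^{|\nu|}(1+|u|)^{|\nu|},\qquad1\le|\nu|\le s.$$
*Then, with $C=C(d,L')$,*
$$\left|\int q_y^g(x)g(y)\,dy-g(x)\right|\le C\lambda^sg(x).$$

PROOF. We first show that an expansion exists, and then that its coefficients vanish.

Translate and rescale so that $x=0$, $h=1$ and $\ell(0)=0$. Put $t_\nu=\partial^\nu\ell(0)$ for $1\le|\nu|<s$, and give $t_\nu$ weight $|\nu|$. Write $O_*(\lambda^k)$ for a function bounded by $C\lambda^k(1+|u|)^C$.

Call a function of $u$ *expandable* if it equals a universal polynomial in $u$ and the $t_\nu$, with every term of positive weight, plus $O_*(\lambda^s)$. Terms of weight $s$ or more can be moved into the remainder. Expandable functions are $O_*(\lambda)$, and are closed under sums and products. By Taylor's theorem, $\ell$, $\nabla\ell$ and $\nabla^2\ell$ are expandable.

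Write $q_u^g=N(u+a,I+V)$. By (A.4), $|a|\le1/20$ and $\|V\|\le1/19$. Equations (2.4) become
$$a=\tfrac12\int q_u^g\,\nabla\ell,\qquad V=\tfrac34(I+V)\int q_u^g\,\nabla^2\ell.$$
Normal moments are polynomials in the mean and covariance. Hence
$$(a,V)=\Pi(u,t,a,V)+O_*(\lambda^s),$$
where $\Pi$ is a universal polynomial all of whose terms have positive weight in $t$. After $s$ substitutions of this relation into itself, $a$ and $V$ remain on the right only in terms of weight at least $s$. So $a$ and $V$ are expandable.

Now $q_u^g(0)e^{\ell(u)}=\phi_1(u)e^{W(u)}$, where
$$W=\ell(u)-\tfrac12\log\det(I+V)-\tfrac12(u+a)^T(I+V)^{-1}(u+a)+\tfrac12|u|^2.$$
Taylor expansion in $V$ shows that $W$ is expandable, and (A.4) gives $W\le C+|u|^2/4$. Therefore
$$e^W=\sum_{k<s}W^k/k!+O_*(\lambda^s)e^{|u|^2/4}.$$
Integrating against $\phi_1$ and returning to the original coordinates, we obtain

$$\int q_y^g(x)g(y)\,dy=g(x)\Big\{1+\sum_{j=1}^{s-1}h^jb_j(x)+O(\lambda^s)\Big\}.\tag{A.6}$$

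Here $b_j(x)$ is a universal polynomial of weight $j$ in the derivatives of $\ell$ at $x$.

To identify these polynomials, take any $\ell,\psi\in C_c^\infty(\mathbb R^d)$, put $g=e^\ell$, and let $h\to0$. Then (A.6) holds uniformly in $x$ with $\lambda=h$. Set
$$p=\nabla\ell,\qquad\Lambda=\nabla^2\ell,\qquad v=\Lambda p+\nabla\Delta\ell,\qquad\mathcal L=\Delta+p\cdot\nabla.$$
By (2.4), uniformly in $y$,
$$m=y+\tfrac12h^2p+\tfrac14h^4v+O(h^6),\qquad\Sigma=h^2I+\tfrac34h^4\Lambda+O(h^6).$$
Hence $\int q_y^g\psi=\psi+\frac12h^2\mathcal L\psi+h^4\mathcal M\psi+O(h^6)$, evaluated at $y$, where
$$\mathcal M\psi=\tfrac18(\Delta^2\psi+2p\cdot\nabla\Delta\psi+p^T\nabla^2\psi\,p)+\tfrac14v\cdot\nabla\psi+\tfrac38\operatorname{tr}(\Lambda\nabla^2\psi).$$
The first bracket equals $\mathcal L^2\psi-v\cdot\nabla\psi-2\operatorname{tr}(\Lambda\nabla^2\psi)$. It follows that
$$g\mathcal L\psi=\operatorname{div}(g\nabla\psi),\qquad8g\mathcal M\psi=\operatorname{div}(g\nabla\mathcal L\psi+g\Lambda\nabla\psi).$$
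Both expressions integrate to zero. By (A.3), points $y$ at distance more than one from the support of $\psi$ contribute $O(h^6)$ in total. Thus
$$\int\psi(x)\Big\{\int q_y^g(x)g(y)\,dy-g(x)\Big\}dx=O(h^6).$$

Comparison with (A.6) gives $\int\psi gb_j=0$ for every $j<s$ and every $\psi$. The finitely many derivatives of $\ell$ at a point that enter $b_j$ can be prescribed freely. So each $b_j$ is the zero polynomial. □

PROOF OF THEOREMS 4.1 AND 4.2(a). In the unclipped case put $\delta=C_0h^{2s}+(nh^d)^{-1}$, with $C_0=C_0(d,L)$ large. In the clipped case put $\delta=\tau$. Let
$$g=f+\delta,\qquad\rho=g^{1/(2s)},\qquad G=\tilde f_g,\qquad r=(G+\tau)/g.$$
Constants $C$ now depend on $d$ and $L$.

*The mean of $G$.* By A(II) and the chain rule, $|\nabla\rho|\le C$ and $|\partial^\nu\log g|\le C\rho^{-|\nu|}$ for $1\le|\nu|\le s$. Taking $C_0$, or $C_1$, large makes $h/\rho$ uniformly small. Then (A.4) holds, with $\varepsilon=1/20$ in the unclipped case and with the given $\varepsilon$ in the clipped case. Also
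$$\rho(x)\le\rho(x+hu)+Ch|u|\le\rho(x+hu)(1+C|u|).$$
So Proposition A.2 applies at every $x$ with $\lambda=h/\rho(x)$, for which $\lambda^sg=h^s\sqrt g$. Since $f=g-\delta$, $\tau\le\delta$ and, by (A.3), $\int q_y^g(x)\,dy\le C$, we get
$$|EG+\tau-g|\le C(h^s\sqrt g+\delta)\le C\sqrt{\delta g}.$$
In particular $EG\le Cg$. By (A.3), we also have $EG\le C\phi_{2h}*f$.

*A bound at every point.* The value $G(x)$ is a sum of independent terms $\xi_i=q_{X_i}^g(x)/n$ with $0\le\xi_i\le C\delta$. For $2\le k\le11$, the inequality of Rosenthal (1970) gives
$$E|G-EG|^k\le C\Big\{\Big(\sum_iE\xi_i^2\Big)^{k/2}+\sum_iE\xi_i^k\Big\}\le C(\delta g)^{k/2},$$
where we used $\delta\le g$. Hence $E|r-1|^k\le C(\delta/g)^{k/2}$. We also have the elementary inequalities
$$G\Theta(r)\le g\,r\,\Theta(r)\le Cg(|r-1|^2+|r-1|^{11}),$$
$$(\sqrt G-\sqrt f)^2\le2(G-g)^2/g+2\delta.$$
Together these show that

$$e(x):=E\{G\Theta(r)+(\sqrt G-\sqrt f)^2\}(x)\le C\delta\quad\text{for all }x.\tag{A.7}$$

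*The tail.* Let $r'=r-\xi_1/g$. Then $r'$ is independent of $X_1$, and $0\le r'\le r\le C+r'$. By symmetry of the sample,
$$E(Gr^{10})=nE(\xi_1r^{10})\le EG\cdot E(C+r')^{10}\le C\,EG.$$
For any $w>0$ and $t\ge0$ we have $\log(1+t)\le\log(1+w)+t/w$. Therefore
$$-G\log r\le G\log(1+g/G)\le f+G\log(1+\delta/G)\le f+G\log(1+w)+\delta/w.$$
For $|x|>2R$, take $w=(|x|/R)^{d+1}$. Using $(\sqrt G-\sqrt f)^2\le G+f$, we find
$$e(x)\le C\{f(x)+(\phi_{2h}*f)(x)\log(|x|/R)+\delta(R/|x|)^{d+1}\}.$$

The function $\phi_{2h}*f$ is the density of $X_1+2hZ$, with $Z$ an independent standard normal vector. Since $|X_1+2hZ|\le2\max(|X_1|,2h|Z|)$, the middle term has integral over $|x|>2R$ at most
$$T_f(R)+E\{\log(4h|Z|);\,2h|Z|>1\}\le T_f(R)+Ch^{12}.$$
Using (A.7) on $|x|\le2R$, we conclude that $\int e\le C\{R^d\delta+T_f(R)\}$.

Finally, $\mathrm{Hel}^2(\hat f,f)\le2D(\hat f\|G)+2\,\mathrm{Hel}^2(G,f)$. By Theorem 3.1, the expectation of the right side is at most $2\int e$. □

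PROOF OF THEOREM 4.2(b). Let $g=f+\tau$. As above, (A.4) holds when $C_1$ is large. In this proof $C$ depends only on $d$.

*A good event.* Partition $\mathbb R^d$ into congruent cubes $Q$ of diameter $\varepsilon h$. Let $P$ and $P_n$ be the true and empirical measures, and consider the event

$$|P_n(Q)-P(Q)|\le\varepsilon\int_Qg\quad\text{for every }Q.\tag{A.8}$$

At most $n^4$ cubes have $P(Q)\ge n^{-4}$. For each of them, Bernstein's inequality bounds the probability of failure by $2\exp(-n\varepsilon^2\tau|Q|/3)$, which is at most $2n^{-8}$ for large $C_1$.

The probability that one of the other cubes contains two datapoints is at most $n^{-2}/2$. If none does, their discrepancies are at most $1/n\le\varepsilon\tau|Q|$. So (A.8) has probability at least $1-n^{-2}$, and we assume it from now on.

*Every allowed mixture gives a smooth pilot.* Let $F$ be allowed. In both $F$ and $\phi_h*f$, replace each kernel attached to a point of $Q$ by $\phi_h$ centred at the centre $y_Q$ of $Q$. By (A.3) and (A.8), for $|\nu|\le2$,
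$$h^{|\nu|}|\partial^\nu(F-\phi_h*f)(x)|\le C\varepsilon\sum_Q\phi_{2h}(x-y_Q)\int_Qg\le C\varepsilon(\phi_{3h}*g)(x).$$
By (A.4), $|\log\{g(x+hz)/g(x)\}|\le\varepsilon|z|$. This implies $\phi_{3h}*g\le Cg$ and $|\phi_h*g-g|\le C\varepsilon g$. It also implies $h^{|\nu|}|\partial^\nu(\phi_h*g)|\le C\varepsilon g$ for $|\nu|=1,2$. Since $\phi_h*g=\phi_h*f+\tau$, we obtain
$$|F+\tau-g|\le C\varepsilon g,\qquad h^{|\nu|}|\partial^\nu F|\le C\varepsilon g\quad(|\nu|=1,2).$$
For small enough $\varepsilon_0(d)$, it follows that $F+\tau$ satisfies A(I) and that

$$g/\kappa\le F+\tau\le\kappa g,\qquad\kappa=1.03.\tag{A.9}$$

By Proposition A.1, the map (4.2) is well defined.

*Contraction.* Write $\|u\|_g^2=\int u^2/g$. Let $F,F'$ be the images under (4.2) of allowed mixtures $G,G'$. Apply (A.5) with each of the pilots $G+\tau$ and $G'+\tau$, add, and average over the sample. The charges cancel, and (A.2) and (A.9) give

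$$\tfrac65\{D(F\|F')+D(F'\|F)\}\le\int(F-F')\log\frac{G+\tau}{G'+\tau}\le\kappa\|F-F'\|_g\|G-G'\|_g.\tag{A.10}$$

The sum in braces is at least $\int(F-F')^2/\max(F,F')\ge\|F-F'\|_g^2/\kappa$. Hence
$$\|F-F'\|_g\le\tfrac56\kappa^2\|G-G'\|_g\le0.9\,\|G-G'\|_g.$$

By Proposition 2.1, $\hat f$ is a fixed point, so it is the only one. Also $\|F_0-\hat f\|_g^2\le\kappa\int|F_0-\hat f|\le2\kappa$. Applying (A.10) with $G=F_{k-1}$ and $G'=\hat f$ gives
$$D(F_k\|\hat f)\le\tfrac56\kappa\cdot2\kappa\,(0.9)^{2k-1}\le2\,(0.81)^k.\qquad\square$$
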